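\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ZZ}{\overline{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{result}[thm]{Result}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Entangling Cost of Korobov Functions]{The Entangling Cost of Approximating Korobov Functions with One Coordinate per Qubit}
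\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aftab and Yang approximate Korobov functions of mixed smoothness $2$ by quantum circuits in which each qubit reads at most one coordinate of the input. At accuracy $\epsilon$, their circuits have entangling depth about $\epsilon^{-1/2}$. We determine the optimal entangling cost of circuits with one coordinate per qubit. Fix the dimension $d\ge2$ and an integer mixed smoothness $r\ge2$. In the worst case over the Korobov unit ball, the optimal number of two-qubit gates has order $M=\epsilon^{-(d-1)/(rd)}/\log(1/\epsilon)$. At every width $w\ge d$, the optimal number of two-qubit layers has order $M/w+\log(1/\epsilon)$. The upper bounds hold even in the uniform norm, and they use only CNOT gates and univariate quantum signal processing. The lower bounds hold even in $L^1$, and they allow each single-qubit gate to be an arbitrary measurable function of its coordinate.
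\end{abstract}
\maketitle

\section{Introduction}\label{intro}

Quantum circuits can represent functions of several variables: the input enters through rotation angles, and the value is read off as an expectation. The approximation theory of such circuits asks how large they must be to reach a given accuracy on a given function class \cite{yu}. Two-qubit gates are usually the dominant source of error on near-term hardware, so their number and depth are of particular interest.

Aftab and Yang \cite{AY} studied this question for the Korobov space $X^{2,p}([0,1]^d)$. They expand the target on a sparse grid, realize each univariate factor by quantum signal processing (QSP) on its own qubit, and add the products by a linear combination of unitaries (LCU). For fixed $d$ and $p\in\{2,\infty\}$, they reach $L^p$ error $\epsilon$ with
\begin{equation}\label{eq:AY}
\text{width } \cO(\log(1/\epsilon))\qquad\text{and}\qquad\text{depth } \cO\big(\epsilon^{-1/2}\log^{(3d-1)/2}(1/\epsilon)\big).
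\end{equation}
For $2<p<\infty$ their exponent is $p/(2p-1)$ in place of $1/2$. They identify the controlled operation in the LCU step as the main cost and suggest reducing it.

Their framework has two features that make the question of optimality precise. First, no qubit reads more than one coordinate of the input. We call circuits with this property \emph{coordinate-local}. Second, their definition of depth counts multi-qubit gates. In a coordinate-local circuit these gates are the only way for different variables to interact. In this work we find, up to constant factors, how much of this interaction Korobov functions require.

\subsection{Summary of Results}
Fix integers $d\ge2$ and $r\ge2$, and exponents $2\le p\le\infty$ and $1\le q\le\infty$. Let $\cB^{r,p}$ be the unit ball of $X^{r,p}([0,1]^d)$. Throughout, \emph{depth} means the number of layers of two-qubit gates, and
\begin{equation}\label{eq:M}
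M(\epsilon)=\frac{\epsilon^{-\frac{d-1}{rd}}}{\log(1/\epsilon)}.
\end{equation}
Our first result is a construction.

\begin{result}[Informal version of Proposition \ref{prop:upper}]
For every $f\in\cB^{r,p}$ and every $w\ge d$, some coordinate-local circuit of width at most $w$ approximates $f$ within $\epsilon$ in $L^q$ using
\[
\cO(M(\epsilon))\ \text{CNOT gates}\qquad\text{and depth}\qquad \cO\big(M(\epsilon)/w+\log(1/\epsilon)\big).
\]
Its other gates are constant single-qubit gates and QSP encoding gates. If $q\le p$, the total number of gates can at the same time be kept to $\cO(\epsilon^{-1/r-\eta})$, for any fixed $\eta>0$.
\end{result}

Our second result shows that the CNOT count, the depth and the range of widths are all optimal.

\begin{result}[Informal version of Proposition \ref{prop:lower}]
For every small $\epsilon$ there is an $f\in\cB^{r,\infty}$ with the following property. If a real multiple of the output of a coordinate-local circuit of width $w$ is within $\epsilon$ of $f$ in $L^1$, then $w\ge d$, and the circuit has
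\[
\Omega(M(\epsilon))\ \text{two-qubit gates}\qquad\text{and depth}\qquad \Omega\big(M(\epsilon)/w+\log(1/\epsilon)\big).
\]
\end{result}

These results have three consequences.
\begin{enumerate}
\item[(i)] For $r=2$ and the logarithmic width in \eqref{eq:AY}, the optimal depth of a coordinate-local circuit is
\[
\Theta\big(\epsilon^{-\frac12+\frac1{2d}}/\log^2(1/\epsilon)\big)
\]
for every $2\le p\le\infty$. The exponent $1/2$ can therefore be lowered by exactly $1/(2d)$. In two dimensions it becomes $1/4$.
\item[(ii)] The optimal CNOT count is attained on $d$ qubits. It needs no ancillas, no rescaling of the output, and no pre-processing to locate the input on a grid.
\item[(iii)] An LCU of tensor products needs $\Omega(\epsilon^{-(d-1)/(rd)})$ terms in the worst case (Remark \ref{rem:lcu}). Our circuits thus have fewer CNOT gates, by a logarithmic factor, than such an LCU has terms.
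\end{enumerate}

The optimality statements concern entangling gates in coordinate-local circuits. Some restriction on how the input is read is needed for this question to be meaningful, since one qubit that reads all coordinates is already a universal approximant \cite{PS}. Remark \ref{rem:switch} explains what survives when a qubit may change coordinates. Our constants depend on $d$ and $r$. Our QSP phases depend on $f$, whereas in \cite{AY} the target enters only through the LCU coefficients.

\subsection{Related Works}

\subsubsection{Approximation Theory Literature}
Sparse grids were brought to ReLU networks by Montanelli and Du \cite{MD}. Sharper network rates for mixed smoothness appear in \cite{YL,YF}.

The closest classical problem is approximation by sums of $m$ products of univariate functions. For mixed smoothness $r$, Temlyakov \cite{T} proved the rate $m^{-rd/(d-1)}$ in $L^2$. Bazarkhanov and Temlyakov \cite{BT} extended it, up to logarithms, to $L^q$ with $2\le q<\infty$. Malykhin \cite{Mal} proved the matching lower bound in $L^1$, by applying Warren's theorem \cite{War} to tensors in the manner of Alon, Frankl and R\"odl \cite{AFR}. The power of $\epsilon$ in \eqref{eq:M} comes from this theory, as does the idea of absorbing the finest direction of each block into one univariate factor. Our lower bound adapts Malykhin's argument.

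Rank estimates do not, however, give either of our bounds. The output of a circuit can have rank exponential in the number of two-qubit gates. In the other direction, our upper bound is smaller than the optimal rank.

\subsubsection{Quantum Computing Literature}
Besides \cite{AY}, constructions for smooth multivariate functions include \cite{yu,NST,ASYZ}. Rosenkranz et al.\ \cite{Ros} prepare states from Fourier and Chebyshev series, using a number of CNOT gates proportional to the number of coefficients. Recent work on multivariate QSP \cite{Low,JWYZ} focuses on the number of queries to the input. Zhao et al.\ \cite{Zhao} prove gate lower bounds for Lipschitz functions in a model that does not allow free input-dependent gates. We know of no earlier matching bounds for the entangling cost of a smoothness class in the coordinate-local model.

Our construction borrows several known tools. The logarithmic saving uses the detecting matrices of the coin-weighing problem \cite{CM,Lin}, which we apply in transposed form, modulo $2\pi$. Storing many digits in one parameter is also the idea behind bit extraction for neural networks \cite{BMM}. Large coefficients are handled by a cascade of Bloom filters \cite{Bloom,CKRT}. We also use Suzuki's product formulas \cite{Suz} and the parallelization of diagonal gates by fan-out \cite{MN}.

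\subsection{Organization}
Section \ref{prelims} defines the function class and the circuit model and collects standard tools. Section \ref{main} shows how to implement sums of certain modulated products, decomposes Korobov functions into such sums, and then proves the lower bound. Section \ref{conclusion} lists open questions.

\section{Preliminaries}\label{prelims}

\subsection{Notation}
Logarithms are to base $2$, and $[N]=\{1,\dots,N\}$. For a multi-index $\bl$ we write $|\bl|=\ell_1+\dots+\ell_d$. For real $t$ we write $t_+=\max\{t,0\}$. The norm of a matrix is its operator norm, and $X,Y,Z$ are the Pauli matrices.

We fix integers $d,r\ge2$, exponents $2\le p\le\infty$ and $1\le q\le\infty$, and a number $\eta\in(0,1)$. Put
\[
\kappa=\frac{d-1}{d},\qquad r_*=r-\Big(\frac1p-\frac1q\Big)_+,\qquad K=\Big\lceil\frac{2(r+1)}{\eta}\Big\rceil .
\]
Constants implied by $\cO$, $\Omega$, $\Theta$ and $\lesssim$ depend only on $d,r,p,q,\eta$. A function $u\in C^K(\R)$ has \emph{scale} $\Lambda\ge1$ if $\|u^{(k)}\|_\infty\lesssim\Lambda^k$ for $0\le k\le K$.

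\subsection{Function Theory}

\subsubsection{Korobov Spaces}
The space $X^{r,p}([0,1]^d)$ consists of the real functions that vanish on the boundary of the cube and satisfy $D^{\bk}f\in L^p$ for $\|\bk\|_\infty\le r$. We always take the continuous representative. Its unit ball is
\[
\cB^{r,p}=\Big\{f\in X^{r,p}([0,1]^d):\ \max_{\|\bk\|_\infty\le r}\|D^{\bk}f\|_{L^p}\le1\Big\}.
\]
Our circuits accumulate a phase and output its sine, so we first pass from $f$ to that phase.

\begin{lem}\label{lem:phase}
For each $f\in\cB^{r,p}$ there is a continuous $g:\R^d\to\R$, supported in $[-1,2]^d$, such that $f=\sin 2g$ on $[0,1]^d$ and $\|D^{\bk}g\|_{L^p}\lesssim1$ for $\|\bk\|_\infty\le r$.
\end{lem}

\begin{proof}
A point $\bx$ divides the cube into $2^d$ boxes. Since $f$ vanishes on the boundary, the integral of $D^{(1,\dots,1)}f$ over each box is $\pm f(\bx)$. Hence $|f(\bx)|\le2^{-d}$.

Extend $f$ by the usual higher-order reflection, one variable at a time, and multiply by a cutoff. Reflection in one variable commutes with derivatives in the others. We obtain a continuous extension $\tilde f$, supported in $(-1,2)^d$, with $\|D^{\bk}\tilde f\|_{L^p}\lesssim1$ for $\|\bk\|_\infty\le r$. Fix $\Phi\in C_c^\infty(\R)$ equal to $\frac12\arcsin$ on $[-\frac12,\frac12]$, and put $g=\Phi\circ\tilde f$.

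By mollification, it suffices to prove the derivative bounds when $\tilde f$ is smooth. Then $D^{\bk}g$ is a sum of $\cO(1)$ terms $\Phi^{(h)}(\tilde f)\prod_{\nu=1}^hD^{\bk^\nu}\tilde f$ with $\sum_\nu\bk^\nu=\bk$. The sets $S_\nu=\{j:k^\nu_j=r\}$ are pairwise disjoint. In each variable outside $S_\nu$, one more derivative of $D^{\bk^\nu}\tilde f$ is available. The fundamental theorem of calculus in those variables bounds $|D^{\bk^\nu}\tilde f|$ by a function of $(x_j)_{j\in S_\nu}$ alone, with $L^p$ norm $\cO(1)$. These majorants depend on disjoint sets of variables, so their product has $L^p$ norm $\cO(1)$ on $[-1,2]^d$.
\end{proof}

\subsubsection{A Smooth Hierarchical Basis}\label{sec:wavelets}
We use wavelets in place of hat functions. By \cite[Chapters 6 and 7]{Dau}, there are a real compactly supported orthonormal scaling function $\varphi\in C^K$ and an associated wavelet $\psi\in C^K$ with at least $r$ vanishing moments. After integer translations, both are supported in $[1,J-1]$ for some integer $J$. Put
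\[
\psi_{0,i}(t)=\varphi(t-i),\qquad \psi_{\ell,i}(t)=\psi(2^{\ell-1}t-i)\quad(\ell\ge1),\qquad \psi_{\bl,\bi}(\bx)=\prod_{j=1}^d\psi_{\ell_j,i_j}(x_j).
\]
The functions $\psi_{\bl,\bi}$ form an orthogonal basis of $L^2(\R^d)$. We expand the function $g$ of Lemma \ref{lem:phase} as
\[
g=\sum_{\bl}g_{\bl},\qquad g_{\bl}=\sum_{\bi}v_{\bl,\bi}\psi_{\bl,\bi}.
\]
The nonzero entries of $v_{\bl}=(v_{\bl,\bi})_{\bi}$ lie in a box with side lengths $\cO(2^{\ell_j})$.

\begin{lem}\label{lem:coeff}
We have $\|v_{\bl}\|_2\lesssim2^{-(r-1/2)|\bl|}$ and $\|g_{\bl}\|_{L^q}\lesssim2^{-r_*|\bl|}$.
\end{lem}

\begin{proof}
By the moment conditions, $\psi$ is the $r$-th derivative of a function supported in $[1,J-1]$. Integrating by parts $r$ times in each variable with $\ell_j\ge1$ gives
\[
|v_{\bl,\bi}|\lesssim2^{-r|\bl|}\,2^{|\bl|}\int_{Q_{\bl,\bi}}|D^{\bk}g|.
\]
Here $\bk\in\{0,r\}^d$ depends only on $\bl$, and $Q_{\bl,\bi}$ is a box of volume $\Theta(2^{-|\bl|})$ containing the support of $\psi_{\bl,\bi}$. For fixed $\bl$ these boxes have bounded overlap. H\"older's inequality therefore gives $\|v_{\bl}\|_s\lesssim2^{-(r-1/s)|\bl|}$ for $1\le s\le p$, which includes the first claim. Bounded overlap also gives
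$\|g_{\bl}\|_{L^q}\lesssim2^{-|\bl|/q}\|v_{\bl}\|_q\le2^{-|\bl|/q}\|v_{\bl}\|_{\min\{p,q\}}$, and the second claim follows.
\end{proof}

\subsubsection{Sign Patterns}
The lower bound relies on Warren's theorem.

\begin{prop}[\cite{War}]\label{prop:warren}
Consider $l$ real polynomials of degree at most $s$ in $k\le l$ real variables. Their vector of signs takes at most $(4esl/k)^k$ values in $\{-1,1\}^l$.
\end{prop}

\subsection{Quantum Circuits}\label{sec:model}
For $y\in[-1,1]$, the QSP encoding gate is $W(y)=e^{i\arccos(y)X}$.

\begin{defn}\label{def:model}
In a \emph{coordinate-local circuit}, each qubit carries a label $j\in[d]$. Two kinds of gates are allowed:
\begin{enumerate}
\item[(i)] two-qubit unitaries independent of $\bx$, acting on any pair of qubits;
\item[(ii)] \emph{local gates} $V(x_j)$ acting on a qubit labelled $j$, where $V:[0,1]\to\mathrm U(2)$ is any Borel map.
\end{enumerate}
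If the circuit implements $U(\bx)$, its \emph{output} is $F(\bx)=\bra0U(\bx)^\dagger Z^{(1)}U(\bx)\ket0$, where $Z^{(1)}$ is $Z$ on the first qubit. Its \emph{width} is the number of qubits. Its \emph{depth} is the number of layers of two-qubit gates, the gates in each layer acting on disjoint pairs.

A \emph{QSP circuit} is a coordinate-local circuit built from CNOT gates, constant single-qubit gates, and the gates $W((1+x_j)/3)$.
\end{defn}

We prove the upper bounds for QSP circuits and the lower bounds for all coordinate-local circuits.

\begin{remark}
The construction in \cite{AY} fits Definition \ref{def:model}, up to its LCU normalization factor. Its input-dependent gates are controlled rotations $e^{i\vartheta(x_j)X}$ on the $j$-th data qubit. Each is a product of two local gates $e^{\pm i\vartheta(x_j)X/2}$ and two constant controlled-$Z$ operations. The input-dependent signs and the support conditions for hat functions factor over the coordinates, so they can be absorbed into $\vartheta$.

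Depth is formally defined in \cite{AY} as the largest number of multi-qubit gates acting on one qubit. That quantity is at most our depth, so our upper bound applies to it. The lower bound $\Omega(M(\epsilon)/w)$ applies to it too, with the same proof. The additive logarithm in our lower bound refers to layers.
\end{remark}

\subsection{Quantum Algorithms}

\subsubsection{Quantum Signal Processing}

\begin{prop}[{\cite[Theorems 3 and 5]{GSLW}}]\label{prop:qsp}
Let $k\ge2$ be even. Let $\tilde P$ be a real even polynomial of degree at most $k$, and let $\tilde Q$ be a real odd polynomial of degree at most $k-1$. Suppose that $\tilde P^2+(1-y^2)\tilde Q^2\le1$ on $[-1,1]$. Then there are phases $\phi_0,\dots,\phi_k$ and complex polynomials $P,Q$ with real parts $\tilde P,\tilde Q$ such that, on $[-1,1]$,
\[
e^{i\phi_0Z}\prod_{\nu=1}^k\big(W(y)e^{i\phi_\nu Z}\big)=
\begin{pmatrix}P(y)&iQ(y)\sqrt{1-y^2}\\ i\overline{Q(y)}\sqrt{1-y^2}&\overline{P(y)}\end{pmatrix}.
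\]
\end{prop}

\begin{lem}\label{lem:qsp}
Let $\vartheta$ have scale $\Lambda$, and let $0<\delta<1$. Some product of $\cO(\Lambda\delta^{-2/K})$ gates, each constant or equal to $W((1+t)/3)$, is within $\delta$ of $e^{i\vartheta(t)X}$ for all $t\in[0,1]$.
\end{lem}

\begin{proof}
Using a fixed cutoff, choose an odd function $\beta$ of scale $\Lambda$, supported in $\{\frac14\le|y|\le\frac34\}$, with $\beta(y)=\vartheta(3y-1)$ on $[\frac13,\frac23]$. On $[-1,1]$, the function $\cos\beta$ is even, the function $\sin\beta/\sqrt{1-y^2}$ is odd, and both have $K$-th derivative $\cO(\Lambda^K)$.

Let $0<\sigma<1$. By Jackson's theorem \cite[Chapter 7]{DL} and symmetrization, these two functions are within $\sigma$ of polynomials of the same parities and degree $\cO(\Lambda\sigma^{-1/K})$. Dividing both polynomials by $1+2\sigma$ gives a pair $\tilde P,\tilde Q$ as in Proposition \ref{prop:qsp}, with $\tilde P^2+(1-y^2)\tilde Q^2\ge1-\cO(\sigma)$. Unitarity then forces $\operatorname{Im}P$ and $\sqrt{1-y^2}\operatorname{Im}Q$ to be $\cO(\sqrt\sigma)$. The QSP product is thus within $\cO(\sqrt\sigma)$ of $e^{i\beta(y)X}$. Take $\sigma$ to be a small multiple of $\delta^2$.
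\end{proof}

\subsubsection{Product Formulas}
We add functions by product formulas, which need no ancilla register.

\begin{prop}[\cite{Suz}; see also \cite{CSTWZ}]\label{prop:suzuki}
For all positive integers $k$ and $s$, there are a constant $C$, real numbers $t_1,\dots,t_l$ and indices $\nu_1,\dots,\nu_l\in[s]$, all depending only on $k$ and $s$, such that
\[
\Big\|e^{ic(\Gamma_1+\dots+\Gamma_s)}-\prod_{h=1}^le^{ict_h\Gamma_{\nu_h}}\Big\|\le C|c|^{k}
\]
for all $c\in[-1,1]$ and all Hermitian matrices $\Gamma_1,\dots,\Gamma_s$ of norm at most $1$.
\end{prop}

\section{Main Results}\label{main}
Section \ref{sec:atoms} introduces functions that are cheap to implement as phases. Section \ref{sec:packing} shows that their discrete counterparts approximate arbitrary binary matrices efficiently. Section \ref{sec:upper} applies this to Korobov functions, and Section \ref{sec:lower} proves optimality.

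\subsection{Implementing Sums of Atoms}\label{sec:atoms}

\begin{defn}
An \emph{atom} of \emph{amplitude} $|c|$, \emph{length} $m\ge1$ and \emph{scale} $\Lambda$ is a function
\begin{equation}\label{eq:atom}
A(\bx)=c\,\Big(\prod_{\nu=1}^du_\nu(x_\nu)\Big)\cos\phi(\bx),\qquad \phi(\bx)=\sum_{z=1}^m\theta_z(x_j)\chi_z(x_{j'}),
\end{equation}
where $c\in\R$, $j\ne j'$, and the real functions $u_\nu,\theta_z,\chi_z$ have scale $\Lambda$. We require that $|u_\nu|\le\frac12$, and that $\chi_z(t)\in\{-1,1\}$ whenever $u_{j'}(t)\ne0$.
\end{defn}

A \emph{register} is a set of $d$ qubits labelled $1,\dots,d$. We write $\ZZ=Z^{\otimes d}$ for the product of its $Z$ operators.

\begin{lem}\label{lem:atom}
Let $A$ be an atom as in \eqref{eq:atom} with $|c|\le1$, and let $h\in[m]$. There is a coordinate-local circuit on one register and $2(h-1)$ ancillas with the following properties.
\begin{enumerate}
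\item[(i)] It has $\cO(m)$ gates and depth $\cO(m/h+\log h)$. Each gate is a CNOT gate, a constant single-qubit gate, or a rotation $e^{i\vartheta(x_\nu)X}$ with $\vartheta$ of scale $\Lambda$.
\item[(ii)] For each $\bx$, it is within $\cO(|c|^{10(r+1)})$ of a unitary that maps $\ket\xi\ket0$ to $(e^{iA(\bx)\ZZ}\ket\xi)\ket0$ for every register state $\ket\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
On a pair of qubits labelled $j$ and $j'$, define
\[
V_z=(I\otimes S_z)\,e^{i\theta_z(x_j)Z\otimes Z/2}\,(I\otimes S_z^\dagger),\qquad S_z=e^{i\pi(1-\chi_z(x_{j'}))X/4}.
\]
The middle factor consists of two CNOT gates and, on the qubit labelled $j$, an $X$-rotation conjugated by Hadamard gates. If $\chi_z(x_{j'})=\pm1$, then $S_z$ is $I$ or $iX$, and so $V_z=e^{i\theta_z\chi_zZ\otimes Z/2}$.

Define a circuit $V$ as follows. Apply a Hadamard gate to qubit $j$ of the register. Fan out qubits $j$ and $j'$ by binary CNOT trees onto ancillas with the same labels, giving $h$ pairs in all. Distribute $V_1,\dots,V_m$ evenly among the pairs. Finally, undo the trees and the Hadamard gate. This takes $\cO(m)$ gates and depth $\cO(m/h+\log h)$.

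Suppose that $u_{j'}(x_{j'})\ne0$. Then all $V_z$ are diagonal. Hence $V$ preserves the subspace $\mathcal H_0$ in which the ancillas are zero, and acts there as $e^{i\phi X_jZ_{j'}/2}$. Since $X_jZ_{j'}$ anticommutes with $\ZZ$,
\begin{equation}\label{eq:conj}
V\ZZ V^\dagger+V^\dagger\ZZ V=2\cos\phi\cdot\ZZ\qquad\text{on }\mathcal H_0.
\end{equation}

For $\bs\in\{-1,1\}^d$, put $T_{\bs}=\bigotimes_\nu e^{is_\nu\arccos(u_\nu(x_\nu))X/2}$. These angles have scale $\Lambda$ because $|u_\nu|\le\frac12$. The same anticommutation argument, applied to each qubit, gives $2^{-d}\sum_{\bs}T_{\bs}\ZZ T_{\bs}^\dagger=(\prod_\nu u_\nu)\ZZ$. Set $\Gamma_{\pm,\bs}=V^{\pm1}T_{\bs}\ZZ T_{\bs}^\dagger V^{\mp1}$. For every $\bx$ we have
\[
\Gamma:=\frac{c}{2^{d+1}}\sum_{\pm,\bs}\Gamma_{\pm,\bs}=\frac c2\Big(\prod_\nu u_\nu\Big)\big(V\ZZ V^\dagger+V^\dagger\ZZ V\big).
\]
If $\prod_\nu u_\nu=0$, then $\Gamma=0$ and $A=0$. Otherwise \eqref{eq:conj} applies. In both cases $\Gamma$ preserves $\mathcal H_0$ and equals $A\ZZ$ there, so $e^{i\Gamma}$ is a unitary as in (ii).

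Apply Proposition \ref{prop:suzuki} to $e^{i\Gamma}$ with $k=10(r+1)$. It gives $\cO(1)$ factors of the form $V^{\pm1}T_{\bs}e^{it\ZZ}T_{\bs}^\dagger V^{\mp1}$, where $t$ is independent of $\bx$. Each $e^{it\ZZ}$ takes $2(d-1)$ CNOT gates and one constant rotation. This proves (i) and (ii).
\end{proof}

\begin{prop}\label{prop:sum}
Let $n\ge1$. Let $G=\sum_\nu A_\nu$ be a finite sum of atoms with lengths $m_\nu$, scales $\Lambda_\nu$, and amplitudes at most $2^{-n/10}$. Suppose that $\Sigma:=\sum_\nu m_\nu\lesssim2^n$. For every $w\ge d$ there is a QSP circuit of width at most $w$ whose output satisfies
\[
\sup_{[0,1]^d}|F-\sin2G|\lesssim2^{-rn}.
\]
It has $\cO(\Sigma)$ CNOT gates, depth $\cO(\Sigma/w+n)$, and $\cO(1+2^{\eta n}\sum_\nu m_\nu\Lambda_\nu)$ gates in total.
\end{prop}

\begin{proof}
We may assume that the sum is nonempty. We divide the atoms into $R$ batches and give each batch its own register. If $w<2d$, we use one batch and take $h=1$ in Lemma \ref{lem:atom} for every atom. The batch then has depth $\cO(\Sigma)=\cO(\Sigma/w)$.

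If $w\ge2d$, put $D_0=\max\{1,4d\Sigma/w\}$. An atom with $m_\nu>D_0$ forms a batch by itself and uses $h=\lceil m_\nu/D_0\rceil$. The remaining atoms use $h=1$. We group them greedily into batches of total length at most $2D_0$, all but at most one of which have total length at least $D_0$. Thus $R\le1+\Sigma/D_0$, and there are at most $2\Sigma/D_0$ ancillas. The width is at most
\[
d+(d+2)\Sigma/D_0\le d+w/2\le w.
\]
Each batch has depth $\cO(D_0+\log\Sigma)=\cO(\Sigma/w+n)$.

Prepare $(\ket{0\cdots0}+\ket{1\cdots1})/\sqrt2$ on the first qubits of the $R$ registers, using a Hadamard gate and a CNOT tree. Run the batches in parallel, and undo the tree. The trees add $2(R-1)\le2\Sigma$ CNOT gates and depth $\cO(n)$. If each atom were implemented by the ideal unitary of Lemma \ref{lem:atom}(ii), the first qubit would end in the state
\[
\big(e^{iG(\bx)}\ket0+e^{-iG(\bx)}\ket1\big)/\sqrt2.
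\]
The expectation of $-Y$ in this state is $\sin2G(\bx)$. One constant gate turns this into a measurement of $Z$.

There are $\cO(2^n)$ atoms, each implemented with error $\cO(2^{-(r+1)n})$. There are also $\cO(2^n)$ input-dependent rotations. We replace each of them using Lemma \ref{lem:qsp} with $\delta=2^{-(r+1)n}$. This adds no two-qubit gates. By the choice of $K$, a rotation of scale $\Lambda_\nu$ becomes $\cO(2^{\eta n}\Lambda_\nu)$ single-qubit gates. Errors in operator norm add, so the total error is $\cO(2^{-rn})$.
\end{proof}

\subsection{Packing Matrices into Phases}\label{sec:packing}
At constant precision, the next lemma stores $N$ numbers in $\cO(N/\log N)$ angles. Each number is recovered from a sum of the angles with coefficients $\pm1$, which is the form required in \eqref{eq:atom}. The sign functions come from a M\"obius-function detecting matrix, as in \cite{Lin}.

\begin{lem}\label{lem:pack}
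Let $N\ge1$ be an integer and $0<\delta\le\frac12$. There are
\[
m\lesssim\log(1/\delta)\,\frac{N}{\log(2N)}
\]
functions $\chi_1,\dots,\chi_m:[N]\to\{-1,1\}$ with the following property. For every $y\in[-1,1]^N$ there are $\theta_1,\dots,\theta_m\in[-\pi,\pi]$ such that
\[
\Big|\cos\Big(\sum_{z=1}^m\theta_z\chi_z(k)\Big)-y_k\Big|\le\delta\qquad\text{for all }k\in[N].
\]
\end{lem}

\begin{proof}
Put $b=\lceil\log(2\pi/\delta)\rceil$, $N_0=2bN$ and $h=\lceil\log(2N_0/\log N_0)\rceil$. Then $h\ge\frac12\log N_0$, so $h2^h\ge N_0$. Also $2^h\le4N_0/\log N_0$.

An \emph{address} is a pair $(T,s)$, where $T\subseteq[h]$ and $s$ is an integer with $0\le bs\le h-|T|$. The number of addresses is at least
\[
\sum_{T\subseteq[h]}\frac{h-|T|}{b}=\frac{h2^{h-1}}b\ge N.
\]
For each address choose $S\subseteq[h]\setminus T$ with $|S|=bs$. For $z\subseteq[h]$, define
\[
\omega_z(T,s)=\begin{cases}(-1)^{|T\setminus z|},&z\subseteq T\cup S,\\0,&\text{otherwise.}\end{cases}
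\]
Given real numbers $\alpha_{T'}$ indexed by $T'\subseteq[h]$, put $\beta_z=\sum_{T'\subseteq z}\alpha_{T'}$. For $T'\subseteq T\cup S$, the sum of $(-1)^{|T\setminus z|}$ over $T'\subseteq z\subseteq T\cup S$ vanishes unless $T\subseteq T'$. Therefore
\begin{equation}\label{eq:triangular}
\sum_z\beta_z\,\omega_z(T,s)=2^{bs}\alpha_T+\sum_{T\subsetneq T'\subseteq T\cup S}2^{|(T\cup S)\setminus T'|}\alpha_{T'}.
\end{equation}

We claim that these sums can be brought simultaneously within $\delta$ of any prescribed values modulo $2\pi$. Choose the $\alpha_T$ in order of decreasing $|T|$. When $T$ is reached, the last sum in \eqref{eq:triangular} is already fixed for every $s$. So we need $2^{bs}\alpha_T$ to be close to a given number $\gamma_s$ modulo $2\pi$, for each admissible $s$. Choose $t_0,t_1,\ldots\in[-\pi,\pi]$ successively so that
\[
\sum_{s'\le s}2^{b(s-s')}t_{s'}\equiv\gamma_s\pmod{2\pi},
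\]
and set $\alpha_T=\sum_s2^{-bs}t_s$. The error at each $s$ is at most $\pi\sum_{\nu\ge1}2^{-b\nu}\le2\pi2^{-b}\le\delta$. This proves the claim.

Identify $[N]$ with a set of addresses and prescribe the values $\arccos y_k$. Each $\omega_z$ is the average of two functions with values in $\{-1,1\}$. Give both of them the angle $\beta_z/2$, reduced modulo $2\pi$. This yields $m=2^{h+1}$ sign functions with the required property.
\end{proof}

A \emph{cosine matrix} of amplitude $|c|$ and length $m\ge1$ is a matrix with entries
\begin{equation}\label{eq:cosmat}
c\,u(i)\,u'(k)\cos\Big(\sum_{z=1}^m\theta_z(i)\chi_z(k)\Big),
\end{equation}
or the transpose of such a matrix. Here $u$ and $u'$ take values in $\{0,1\}$, each $\theta_z$ in $[-\pi,\pi]$, and each $\chi_z$ in $\{-1,1\}$.

When $p<\infty$, a few wavelet coefficients can be much larger than the rest. We therefore need a bound that improves for sparse matrices and still retains the logarithmic saving.

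\begin{lem}\label{lem:sparse}
Let $B$ be a finite $\{0,1\}$-matrix with $N$ columns and at most $s$ ones, and let $0<\delta\le\frac12$. Then $B$ is entrywise within $\delta$ of a sum of cosine matrices with amplitudes at most $1$ and total length
\[
\cO\Big(\log(1/\delta)\,\frac{\min\{N,(sN)^{1/3}\}}{\log(2N)}\Big).
\]
\end{lem}

\begin{proof}
The sign functions in Lemma \ref{lem:pack} do not depend on the target vector. Applying that lemma to each row gives the bound with $N$ in the numerator.

For the other bound, use the empty sum if $B=0$. Otherwise $s\ge1$. Put $y=(sN)^{1/3}$ and $N'=\lceil3y\rceil$. Call a row \emph{heavy} if it has more than $s/y$ ones, and \emph{light} otherwise. There are at most $y$ heavy rows. Let $B_0$ agree with $B$ on the heavy rows and vanish elsewhere.

Choose independent, uniformly random maps $\tau_1,\tau_2:[N]\to[N']$. Let $S_i$ be the support of row $i$. For $\nu=1,2$, set $P_\nu(i,k)=1$ if row $i$ is light and $\tau_\nu(k)\in\tau_\nu(S_i)$, and set $P_\nu(i,k)=0$ otherwise. With $\circ$ denoting the entrywise product,
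\begin{equation}\label{eq:bloom}
B=B_0+P_1\circ P_2-B',
\end{equation}
where $B'$ is a $\{0,1\}$-matrix. An entry $B'(i,k)$ can be $1$ only if row $i$ is light and $k\notin S_i$, and then it is $1$ with probability at most $(|S_i|/N')^2$. The expected number of ones in $B'$ is thus at most
\[
\frac{N}{9y^2}\sum_{i\text{ light}}|S_i|^2\le\frac{Ns^2}{9y^3}=\frac s9.
\]
Fix $\tau_1,\tau_2$ for which $B'$ has at most $s/8$ ones.

Now use Lemma \ref{lem:pack} with parameters $N'$ and $\delta/8$. Applied to the columns of $B_0$, restricted to the heavy rows, it gives one transposed cosine matrix within $\delta/8$ of $B_0$. Next, $P_\nu(i,k)$ depends on $k$ only through $\tau_\nu(k)$. Applying the lemma to each row therefore gives
\[
\phi_\nu(i,k)=\sum_z\theta_{\nu,z}(i)\chi_z(\tau_\nu(k))\qquad\text{with}\qquad|\cos\phi_\nu-P_\nu|\le\delta/8.
\]
Hence $P_1\circ P_2$ is within $\delta/4$ of $\frac12\cos(\phi_1+\phi_2)+\frac12\cos(\phi_1-\phi_2)$, which is a sum of two cosine matrices.

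By \eqref{eq:bloom}, we have approximated $B+B'$ within $\delta/2$. Since $N'\ge N^{1/3}$, the total length used is $\cO(\log(1/\delta)\,y/\log(2N))$. Repeat the construction with $(B',s/8,\delta/2)$ in place of $(B,s,\delta)$, alternating signs, until no ones remain. The errors sum to at most $\delta$. The parameter $y$ halves in each round, so the total length is at most a constant times
\[
\sum_{t\ge0}\log(2^t/\delta)\frac{2^{-t}y}{\log(2N)}\lesssim\log(1/\delta)\frac{y}{\log(2N)}.\qedhere
\]
\end{proof}

\subsection{Approximating Korobov Functions}\label{sec:upper}
We apply Lemma \ref{lem:sparse} to the binary digits of the wavelet coefficients. The cost concentrates on the levels whose $d$ entries are nearly equal. For this reason the usual sparse grid factor $n^{d-1}$ does not appear.

\begin{prop}\label{prop:decomp}
Let $g$ be as in Lemma \ref{lem:phase}, and let $n\ge2$ be an integer. There is a finite sum $G$ of atoms, with lengths $m_\nu$, scales $\Lambda_\nu$ and amplitudes at most $2^{-n/10}$, such that
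\[
\|g-G\|_{L^q([0,1]^d)}\lesssim2^{-rn},\qquad\sum_\nu m_\nu\lesssim\frac{2^{\kappa n}}n,\qquad\sum_\nu m_\nu\Lambda_\nu\lesssim n^{\cO(1)}2^{rn/r_*}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: tolerances.} Let $L=\lceil rn/r_*+d\log n\rceil$. By Lemma \ref{lem:coeff}, discarding all levels with $|\bl|>L$ causes an $L^q$ error of $\cO(L^{d-1}2^{-r_*L})=\cO(2^{-rn})$. For the remaining levels put
\[
a_{\bl}=\|\bl\|_\infty-\frac{|\bl|}d,\qquad\Delta_{\bl}=a_{\bl}+\big||\bl|-n\big|,\qquad\epsilon_{\bl}=2^{-rn-\Delta_{\bl}/8}.
\]
If $|\bl|$ is given and $a_{\bl}\le a$, each $\ell_j$ lies in a fixed interval of length $da$. There are thus $\cO((1+a)^d)$ such levels. Consequently, for each fixed $c>0$,
\begin{equation}\label{eq:summable}
\sum_{\bl}2^{-c\Delta_{\bl}}=\cO(1)\qquad\text{uniformly in }n.
\end{equation}
It therefore suffices to approximate each remaining $g_{\bl}$ uniformly within $\cO(\epsilon_{\bl})$.

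Fix $\bl$, and write $a=a_{\bl}$ and $\Delta=\Delta_{\bl}$. To simplify notation, assume that $\ell_1\ge\dots\ge\ell_d$. Then $\ell_1=|\bl|/d+a$ and $\ell_1+\ell_2\ge2|\bl|/d$, so $\ell_2\ge|\bl|/d-a$. It follows that
\begin{equation}\label{eq:levels}
|\bl|-\tfrac23\ell_1-\tfrac13\ell_2\le\kappa|\bl|-\tfrac13a,\qquad n\le d(\ell_2+\Delta)\le d(1+\ell_2)(1+\Delta).
\end{equation}

\emph{Step 2: digits and slices.} For $t\ge0$, let $B_t^\pm(\bi)$ be the $t$-th binary digit of $\lfloor(\pm v_{\bl,\bi})_+/\epsilon_{\bl}\rfloor$. Then
\[
\Big|v_{\bl,\bi}-\epsilon_{\bl}\sum_{t\ge0}2^t\big(B_t^+(\bi)-B_t^-(\bi)\big)\Big|\le\epsilon_{\bl}.
\]
If $B_t^\pm(\bi)=1$, then $|v_{\bl,\bi}|\ge2^t\epsilon_{\bl}$. By Lemma \ref{lem:coeff}, the number $s_t$ of ones in $B_t^+$ and $B_t^-$ together satisfies
\begin{equation}\label{eq:st}
s_t\lesssim2^{|\bl|}\min\{1,4^{-t}\mu^2\},\qquad\mu:=2^{-r|\bl|}/\epsilon_{\bl}=2^{-r(|\bl|-n)+\Delta/8}.
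\end{equation}
The same lemma shows that
\begin{equation}\label{eq:amp}
s_t>0\quad\Longrightarrow\quad2^t\epsilon_{\bl}\lesssim2^{-|\bl|}.
\end{equation}
In particular, only values $t=\cO(n)$ occur.

Divide the index box into \emph{slices} by fixing $i_3,\dots,i_d$ and the residues of $i_1$ and $i_2$ modulo $J$. There are $S\lesssim2^{|\bl|-\ell_1-\ell_2}$ slices. On each slice, $B_t^\pm$ is a matrix with rows indexed by $i_1$ and columns indexed by $i_2$. After padding with zeros, it has $N=\Theta(2^{\ell_2})$ columns.

Apply Lemma \ref{lem:sparse} to each of these matrices with $\delta=4^{-t-1}$, and multiply the result by $\pm2^t\epsilon_{\bl}$. Summing over $t$ and both signs recovers every coefficient within $2\epsilon_{\bl}$. By bounded overlap, the corresponding wavelet sum is uniformly within $\cO(\epsilon_{\bl})$ of $g_{\bl}$.

\emph{Step 3: from cosine matrices to atoms.} Fix $\zeta\in C_c^\infty(0,J)$ equal to $1$ on $[1,J-1]$. Consider a cosine matrix \eqref{eq:cosmat} on a slice, with $i=i_1$ and $k=i_2$. Define
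\[
\tilde\theta_z(x_1)=\sum_i\theta_z(i)\,\zeta(2^{(\ell_1-1)_+}x_1-i),\qquad\tilde\chi_z(x_2)=\sum_k\chi_z(k)\,\zeta(2^{(\ell_2-1)_+}x_2-k).
\]
Each sum runs within one residue class modulo $J$, so its terms have disjoint supports. Thus both functions have scale $2^{\ell_1}$. Moreover, $\tilde\theta_z=\theta_z(i)$ on the support of $\psi_{\ell_1,i}$, and $\tilde\chi_z=\chi_z(k)$ on the support of $\psi_{\ell_2,k}$. The wavelet sum with coefficients \eqref{eq:cosmat} therefore equals
\[
c\Big(\sum_iu(i)\psi_{\ell_1,i}(x_1)\Big)\Big(\sum_ku'(k)\psi_{\ell_2,k}(x_2)\Big)\prod_{j\ge3}\psi_{\ell_j,i_j}(x_j)\cdot\cos\Big(\sum_z\tilde\theta_z(x_1)\tilde\chi_z(x_2)\Big).
\]
After rescaling the univariate factors by a constant, this is an atom of length $m$, scale $2^{\ell_1}$ and amplitude $\cO(|c|)$. Transposed cosine matrices are treated in the same way, with $x_1$ and $x_2$ exchanged. By \eqref{eq:amp}, every atom at level $\bl$ has amplitude $\cO(2^{-|\bl|})$.

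\emph{Step 4: total length.} Let $\Sigma_{\bl}$ be the total length at level $\bl$. Lemma \ref{lem:sparse} and H\"older's inequality over the slices give
\[
\Sigma_{\bl}\lesssim\frac1{1+\ell_2}\sum_{t\ge0}(t+1)\,S^{2/3}(s_tN)^{1/3}.
\]
For fixed $0<\xi\le\frac23$ we have $\min\{1,4^{-t}\mu^2\}^{1/3}\le(2^{-t}\mu)^\xi$. Using \eqref{eq:levels} and \eqref{eq:st}, and summing over $t$, we get
\[
\Sigma_{\bl}\lesssim\frac{1+\Delta}n\,2^{\kappa|\bl|-a/3}\mu^\xi=\frac{2^{\kappa n}}n(1+\Delta)\,2^{(\kappa-r\xi)(|\bl|-n)-a/3+\xi\Delta/8}.
\]
Take $\xi=\frac23$ if $|\bl|\ge n$, and $\xi=\frac1{6r}$ otherwise. Since $r\ge2$ and $\frac12\le\kappa<1$, in both cases $(\kappa-r\xi)(|\bl|-n)\le-\frac13\big||\bl|-n\big|$. Hence
\begin{equation}\label{eq:cost1}
\Sigma_{\bl}\lesssim\frac{2^{\kappa n}}n(1+\Delta)\,2^{-\Delta/4}.
\end{equation}
The other term of the minimum in Lemma \ref{lem:sparse}, together with $t=\cO(n)$, gives
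\begin{equation}\label{eq:cost2}
\Sigma_{\bl}\lesssim n^2SN\lesssim n^2\,2^{|\bl|-\ell_1}.
\end{equation}

\emph{Step 5: small amplitudes.} Split each atom at level $\bl$ into $\cO(1+2^{n/10-|\bl|})$ equal atoms of amplitude at most $2^{-n/10}$. This factor is $\cO(2^{\Delta/10})$. By \eqref{eq:cost1} and \eqref{eq:summable}, the total length over all levels is still $\cO(2^{\kappa n}/n)$. By \eqref{eq:cost2}, level $\bl$ contributes $\cO(n^2(2^{|\bl|}+2^{n/10}))$ to $\sum_\nu m_\nu\Lambda_\nu$. Summing over $|\bl|\le L$ gives the last estimate.
\end{proof}

We can now prove the upper bound.

\begin{prop}\label{prop:upper}
Let $d,r\ge2$ be integers, $2\le p\le\infty$, $1\le q\le\infty$ and $0<\eta<1$. For every $0<\epsilon\le\frac12$, every $f\in\cB^{r,p}$ and every integer $w\ge d$, there is a QSP circuit of width at most $w$ whose output satisfies $\|f-F\|_{L^q([0,1]^d)}\le\epsilon$. This circuit has
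\begin{enumerate}
\item[(i)] $\cO(M(\epsilon))$ CNOT gates;
\item[(ii)] depth $\cO(M(\epsilon)/w+\log(1/\epsilon))$;
\item[(iii)] $\cO(\epsilon^{-1/r_*-\eta})$ gates in total, where $r_*=r-(1/p-1/q)_+$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $g$ from Lemma \ref{lem:phase} and $G$ from Proposition \ref{prop:decomp}, and apply Proposition \ref{prop:sum}. With norms taken on $[0,1]^d$,
\[
\|f-F\|_{L^q}\le2\|g-G\|_{L^q}+\|\sin2G-F\|_{L^\infty}\le C\,2^{-rn}
\]
for a constant $C\ge1$. Choose the least $n\ge2$ with $C2^{-rn}\le\epsilon$. Then $2^{rn}=\Theta(1/\epsilon)$ and $2^{\kappa n}/n=\Theta(M(\epsilon))$, which gives (i) and (ii). The total number of gates is $\cO(n^{\cO(1)}\epsilon^{-1/r_*-\eta/r})$, which gives (iii) because $r\ge2$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}
A local gate is an arbitrary function, so a coordinate-local circuit has infinitely many parameters. On a product grid with $N^d$ points, however, each local gate takes at most $N$ values. This allows us to count sign patterns, as Malykhin \cite{Mal} does for sums of products.

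\begin{prop}\label{prop:lower}
Let $d,r\ge2$ be integers. There are $c,\epsilon_0>0$, depending only on $d$ and $r$, such that for every $0<\epsilon\le\epsilon_0$ some $f\in\cB^{r,\infty}$ has the following property. Suppose that a coordinate-local circuit of width $w$ and depth $D$ has output $F$, and that $\|f-\lambda F\|_{L^1([0,1]^d)}\le\epsilon$ for some $\lambda\in\R$. Then $w\ge d$, the circuit has at least $cM(\epsilon)$ two-qubit gates, and
\[
D\ge c\,\big(M(\epsilon)/w+\log(1/\epsilon)\big).
\]
\end{prop}

\begin{proof}
\emph{Step 1: test functions.} Fix $\rho\in C_c^\infty(0,1)$ with $0\le\rho\le1$ and $\rho=1$ on $[\frac14,\frac34]$. Let $I=\{0,\dots,N-1\}^d$. For $\sigma\in\{-1,1\}^I$, put
\begin{equation}\label{eq:test}
f_\sigma(\bx)=c_0N^{-rd}\sum_{\bi\in I}\sigma_{\bi}\prod_{j=1}^d\rho(Nx_j-i_j).
\end{equation}
The summands have disjoint supports, so $f_\sigma\in\cB^{r,\infty}$ for a suitable $c_0=c_0(d,r)>0$. Let $N$ be the largest integer with $c_0N^{-rd}\ge2^{d+3}\epsilon$. Then $N=\Theta(\epsilon^{-1/(rd)})$, and $N$ is large when $\epsilon_0$ is small.

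Suppose that $\|f_\sigma-\lambda F\|_{L^1}\le\epsilon$. Averaging over $\bt\in[\frac14,\frac34]^d$, we find a shift $\bt$ with
\[
N^{-d}\sum_{\bi\in I}\Big|c_0N^{-rd}\sigma_{\bi}-\lambda F\Big(\frac{\bi+\bt}N\Big)\Big|\le2^d\epsilon\le\frac{c_0N^{-rd}}8.
\]
Thus $\sigma_{\bi}\lambda F((\bi+\bt)/N)>0$ for all but at most $N^d/8$ indices. For small $\tau>0$, the vector
\begin{equation}\label{eq:pattern}
\Big(\operatorname{sgn}\Big(\lambda F\Big(\frac{\bi+\bt}N\Big)+\tau\Big)\Big)_{\bi\in I}
\end{equation}
has no zero entries and is within Hamming distance $N^d/8$ of $\sigma$.

\emph{Step 2: counting patterns.} Let $E$ be an integer with $1\le E\le N^{d-1}/74$. We count the zero-free vectors \eqref{eq:pattern} that arise from circuits with at most $E$ two-qubit gates, over all choices of $\lambda$, $\tau$ and $\bt$.

Delete every qubit, other than the first, that no two-qubit gate touches. After padding with identities, there are exactly $E$ two-qubit gates on $2E+1$ qubits. Merge consecutive local gates on each wire. This leaves one at the start of each wire and two after each two-qubit gate, so $4E+1$ in all. The positions of the two-qubit gates and the labels of the qubits can be chosen in at most $(2E+1)^{2E}d^{2E+1}$ ways.

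Fix such a choice. As real variables take $\lambda$, $\tau$, and the real and imaginary parts of the following matrix entries: those of each two-qubit gate, and those of each local gate at each of the $N$ grid values of its coordinate. The number of variables is
\[
2+32E+8N(4E+1)\le74EN.
\]
Each quantity inside the sign in \eqref{eq:pattern} is a polynomial in these variables, of degree at most $2(5E+1)+1\le13E$. The polynomials themselves do not depend on $\bt$. Apply Proposition \ref{prop:warren} with $k=74EN\le N^d$. The number of patterns is at most
\[
\Big(\frac{52eEN^d}{74EN}\Big)^{74EN}\le(2N^{d-1})^{74EN}.
\]
Including the choice of positions and labels, there are at most $2^{CEN\log N}$ patterns, where $C=C(d)$.

A circuit of width less than $d$ has an output that is independent of some coordinate. Such circuits, of any size, contribute at most $d\,2^{N^{d-1}}$ further patterns.

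\emph{Step 3: conclusion.} Take $E=\lfloor c_1N^{d-1}/\log N\rfloor$ with $c_1=c_1(d)>0$ small. Then $E=\Theta(M(\epsilon))$, and for large $N$ Step 2 gives at most $2^{0.4N^d}$ patterns in all. A Hamming ball of radius $N^d/8$ has at most $2^{0.55N^d}$ elements. Hence some $\sigma$ is at distance more than $N^d/8$ from all these patterns. Put $f=f_\sigma$.

By Step 1, any circuit as in the statement has $w\ge d$ and more than $E$ two-qubit gates. A layer contains at most $w/2$ gates, so $D\ge2E/w$. Finally, the backward light cone of the measured qubit contains fewer than $2^D$ two-qubit gates. Deleting the gates outside it leaves a coordinate-local circuit with the same output. Thus $2^D>E$, and so $D=\Omega(\log(1/\epsilon))$.
\end{proof}

On the unit cube we have $\cB^{r,\infty}\subseteq\cB^{r,p}$ and $\|\cdot\|_{L^1}\le\|\cdot\|_{L^q}$. Propositions \ref{prop:upper} and \ref{prop:lower} therefore give the following.

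\begin{cor}\label{cor:sharp}
Let $d,r\ge2$ be integers, $2\le p\le\infty$ and $1\le q\le\infty$. Consider coordinate-local circuits of width at most $w$ with $L^q$ error at most $\epsilon$. In the worst case over $\cB^{r,p}$, the least number of two-qubit gates and the least depth are, respectively,
\[
\Theta\bigg(\frac{\epsilon^{-\frac{d-1}{rd}}}{\log(1/\epsilon)}\bigg)\qquad\text{and}\qquad\Theta\bigg(\frac{\epsilon^{-\frac{d-1}{rd}}}{w\log(1/\epsilon)}+\log(1/\epsilon)\bigg)
\]
as $\epsilon\to0$, uniformly in $w\ge d$. QSP circuits attain both orders simultaneously.
\end{cor}

\begin{remark}\label{rem:lcu}
An LCU of $m$ tensor products, read out by a Hadamard test as in \cite{AY}, outputs a sum of $m$ products of univariate functions. By \cite[Statement 4.1]{Mal}, applied to the functions \eqref{eq:test}, such sums have worst-case $L^1$ error $\Omega(N^{-rd})$ on $\cB^{r,\infty}$ whenever $m\le c(d)N^{d-1}$. Accuracy $\epsilon$ therefore requires $m=\Omega(M(\epsilon)\log(1/\epsilon))$. An implementation that spends a two-qubit gate on each term cannot attain the gate count in Corollary \ref{cor:sharp}, whichever univariate factors it uses.
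\end{remark}

\begin{remark}\label{rem:switch}
Suppose that qubits carry no labels, but that each input-dependent gate still acts on one qubit and depends on one coordinate. Say that a \emph{switch} occurs when two successive input-dependent gates on a wire use different coordinates. Each switch can be replaced by a SWAP onto a fresh qubit, and this makes the circuit coordinate-local. For the function in Proposition \ref{prop:lower}, the number of two-qubit gates plus the number of switches is therefore $\Omega(M(\epsilon))$.
\end{remark}

\section{Conclusion}\label{conclusion}
For fixed $d\ge2$ and integer $r\ge2$, we have determined the two-qubit gate count and the trade-off between width and entangling depth for coordinate-local approximation of Korobov functions. The improvement over \cite{AY} has two sources. A single qubit can handle the finest direction of each wavelet level without entangling gates, which lowers the exponent from $1/r$ to $(d-1)/(rd)$. Each rotation angle can also hold logarithmically many digits, which saves a further factor of $\log(1/\epsilon)$. Proposition \ref{prop:lower} shows that only constant factors remain to be gained in this model.

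We leave the following questions open.
\begin{enumerate}
\item[(i)] \textbf{Several Coordinates per Qubit:} If each qubit may read $k$ coordinates, with $1<k<d$, is the optimal count of order $\epsilon^{-(d-k)/(rd)}/\log(1/\epsilon)$?
\item[(ii)] \textbf{Single-Qubit Overhead:} Can the factor $\epsilon^{-\eta}$ in Proposition \ref{prop:upper}(iii) be removed while the CNOT count stays optimal?
\item[(iii)] \textbf{Dependence on the Dimension:} Our upper-bound constants grow at least exponentially in $d$. How does the optimal cost behave when $d$ grows with $1/\epsilon$?
\item[(iv)] \textbf{Lower Regularity:} Does Corollary \ref{cor:sharp} extend to $r=1$ or to $p<2$? Our method would need a stronger form of Lemma \ref{lem:sparse}.
\end{enumerate}

\end{document}
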